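# Exact Encoded Distributed Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Karakus, Sun and Diggavi showed that a convex least-squares problem encoded with a tight frame is solved approximately when nodes fail. We show that, for suitable tight frames, it can be solved exactly without any decoding. For every fixed $p<1/2$ and any $e\le pm$ adversarial failures among $m$ nodes, redundancy $O(\sqrt e\log e)$ suffices: the server only has to ignore some further nodes. Gradient coding needs redundancy $e+1$. We prove that neither the exponent $1/2$ nor the threshold $p=1/2$ can be improved in this statement. If the server may also apply signed weights of size $O(\log^{3/2}m)$, then redundancy $O(\log m)$ suffices for every fixed $p<1$. For arbitrary encodings, we determine the exact worst-case relative error.**

## I. Introduction

A distributed solver loses part of its data whenever a worker fails or is too slow to wait for. Encoded optimization [1] protects against this by storing redundant linear combinations of the data. The workers run their usual algorithm, and the server adds up the replies it receives. The main theorem of [1] bounds the resulting relative objective error for every tight frame. Later work [2], [3] gave convergence guarantees for specific algorithms, again to a neighborhood of the optimum under data parallelism. See [4] for a recent survey.

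Exact methods pay in other ways. Gradient coding [5] needs redundancy $e+1$ against $e$ failures. Polynomially coded regression [6] needs only about $2m/(m-e)$, but the server must interpolate a polynomial of high degree. For the stabilized polynomial codes of [7] and [8], the condition number bounds are $O(m^{2e})$ and $m^{e+O(1)}$, which are superexponential when a constant fraction of the nodes fail.

We start from an ability that the server in [1] already uses against stragglers: it can ignore a node. Suppose that every large set of nodes contains a subset whose rows form a tight frame. Adding only those replies gives a multiple of the original objective, and the error disappears. The question is how much redundancy this requires.

We make four contributions. First, we replace the bound $(1+2\xi)^2$ of [1, Theorem 1] by $1+\xi^2$, with the same $\xi$, and find the exact worst case. This step is elementary. Second, as our main result, we construct unit-norm tight frames of redundancy $O(\sqrt e\log e)$ for which ignoring nodes brings the relative error to exactly 1. Third, using hyperbolic surfaces, we reduce the redundancy to $O(\log m)$ when polylogarithmic signed weights are allowed. Fourth, we prove polynomial lower bounds on the redundancy for all nonnegative weights. To our knowledge, the last three results are new.

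Section II sets up the model, Section III states the achievability results, and Section IV gives the converse. All proofs are in the appendices.

## II. Model and Preliminaries

Let $\theta^*$ solve
$$\min_{\theta\in\mathcal C}\|X\theta-y\|^2,\tag{1}$$
where $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$, and $\mathcal C\subseteq\mathbb R^d$ is convex. Node $i\in[m]$ stores $S_i[X\;y]$, where $S_i\in\mathbb R^{\ell\times n}$. An idle node has $S_i=0$. The matrix $S$ stacks all the $S_i$, and $S_A$ stacks those with $i\in A$. The redundancy is $\beta=m\ell/n\ge1$. The rows of $S$ form a *tight frame* if $S^\top S$ is a positive multiple of $I$.

Let $A$ be the set of failed nodes. The server picks $w\in\mathbb R^m$, vanishing on $A$ and independent of the data. The system then finds a solution $\hat\theta$ of
$$\min_{\theta\in\mathcal C}\sum_i w_i\|S_i(X\theta-y)\|^2.\tag{2}$$
The objective is the quadratic form of $M_w:=\sum_iw_iS_i^\top S_i$, evaluated at the residual. The workers know neither $S$, $A$ nor $w$.

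The *relative error* $\eta(M_w;X,y)$ is the least $\eta\ge1$ such that $\|X\hat\theta-y\|^2\le\eta\|X\theta^*-y\|^2$ for every solution $\hat\theta$. Its supremum over $X,y,\mathcal C$ is denoted $\gamma(M_w)$.

The choice in [1] is the indicator vector of $A^c$, for which we write
$$\eta^*(S;X,y;A)=\eta(S_{A^c}^\top S_{A^c};X,y),\qquad \gamma(S,e)=\max_{|A|\le e}\gamma(S_{A^c}^\top S_{A^c}).$$
Ignoring further nodes amounts to replacing $A$ by a superset.

Let $\mathcal K$ be the tangent cone of $\mathcal C$ at $\theta^*$, and put $\lambda^{X\mathcal K}_{\max}(P)=\sup\{\|Pu\|:u\in X\mathcal K,\ \|u\|\le1\}$. The letters $c,C$ denote positive constants that may change from line to line.

## III. Exactly Encoded Convex Programs

We begin with the error of a given encoding.

*Theorem 1:* If $M\succ0$, then
$$\eta(M;X,y)\le\sup_{u\in X\mathcal K\setminus\{0\}}\frac{\|u\|^2\|Mu\|^2}{(u^\top Mu)^2},$$
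where an empty supremum is 1. In particular, if $S^\top S=\beta I$ and $\lambda_{\max}(S_A^\top S_A)<\beta$, then
$$\eta^*(S;X,y;A)\le1+\xi^2,\qquad \xi:=\min_{0\le c\le\beta}\frac{\lambda_{\max}^{X\mathcal K}(S_A^\top S_A-cI)}{\beta-\lambda_{\max}(S_A^\top S_A)}.$$

*Corollary 1:* If $M\succ0$ has condition number $\kappa$, then $\gamma(M)=(\kappa+1)^2/(4\kappa)$.

Both are proved in Appendix A, from the optimality conditions also used in [1], [9]. The constant is that of Kantorovich's inequality, and second-order bounds are known for unconstrained sketching [10, Theorem C.2].

Corollary 1 also corrects [1, Theorem 4], which states the larger lower bound $(1+\sqrt\kappa)^2/4$. The last expression in that proof evaluates to $(1+\kappa)/4$.

By Corollary 1, $\gamma(S,1)=1$ forces every $S_i^\top S_i$ to be a multiple of $I$, and hence $\ell\ge n$. A server that adds every reply therefore cannot be exact unless single nodes store the whole data set. Our main result shows that discarding replies removes this obstruction.

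*Theorem 2:* Let $0<p<1/2$ and $1\le e\le pm$. There is $n_0\le m$ such that, for every multiple $n$ of $n_0$, there is an encoding matrix $S$ with
$$\beta\le C(p)\sqrt e\,\log(2e)$$
whose nonzero rows form a unit-norm tight frame, and which has the following properties.

1) Every $A$ with $|A|\le e$ is contained in a set $B$ such that the rows of $S_{B^c}$ form a tight frame. Consequently
$$\eta^*(S;X,y;B)=1\quad\text{for all }X,\ y,\ \mathcal C.$$
2) If the server discards nothing, then $\gamma(S,e)\le9/8$.

Any other $n\ge m$ is handled by padding the data with zero rows, which at most doubles $\beta$. Part 1 recovers the objective itself up to a known factor, so it also covers nonconvex constraints and failure sets that change between iterations.

The proof is in Appendix B. Nodes hold random sign matrices, each repeated $O(\log e)$ times. A separation argument, as in the theory of scalable frames [11], gives positive real weights that make the survivors tight. The main step rounds these weights to small integers while keeping the off-diagonal entries exactly zero, for all failure sets at once. It uses Gaussian lattice estimates of Banaszczyk [12] and Peikert [13]. Related Fourier estimates were used to count partial Hadamard matrices [14] and to construct designs [15].

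The proof gives no efficient algorithm for finding $B$. Nonnegative real weights that are exact for the same frame can be found by linear programming.

*Signed weights:* If the server can also subtract replies, much less redundancy is needed, and a majority of the nodes may fail.

*Theorem 3:* Let $0<p<1$. There is $C=C(p)$ such that, whenever $m\ge C$ and $\beta=m\ell/n\ge C\log m$, there is an encoding matrix with $S^\top S=\beta I$ and the following property. For every $A$ with $|A|\le pm$, some $w$ vanishing on $A$ satisfies
$$M_w=\beta I,\qquad \|w\|_\infty\le C\log^{3/2}m.$$

The bound on $w$ controls numerical error. Suppose that each local quadratic form is perturbed within a factor $1\pm\epsilon$, where $\epsilon\|w\|_\infty<1$. By Corollary 1, the relative error is then at most $(1-\epsilon^2\|w\|_\infty^2)^{-1}$.

The proof is in Appendix C. The code is a complex analogue of the multiplicative algebraic-geometry codes of [16]. Its stability comes from the nearly optimal spectral gap of random covering surfaces [17], [18].

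## IV. Lower Bound for Nonnegative Weights

The following converse applies to every linear encoding and every choice of nonnegative weights. In particular, it applies to discarding nodes.

*Theorem 4:*

1) Let $0<a<p<1/2$. There is $c=c(a,p)>0$ with the following property. If $\beta\le cm^a$, then there is $A$ with $|A|\le pm$ such that every $w\ge0$ vanishing on $A$ has $\gamma(M_w)\ge1+c/\beta^2$.
2) If $\beta<m$, then there is $A$ with $|A|\le m/2$ such that every $w\ge0$ vanishing on $A$ has $\gamma(M_w)>1$.

The proof, in Appendix D, selects $A$ using stable random variables, a device familiar from the study of subspaces of $L^p$ [19].

Taking $p$ close to $1/2$ in part 1 shows that Theorem 2 fails if $\sqrt e$ is replaced by $e^b$ for any $b<1/2$. Part 2 shows that it fails at $p=1/2$. Part 1 also shows that the negative weights in Theorem 3 are necessary. For an individual $p<1/2$ and $e=\lfloor pm\rfloor$, the optimal exponent lies in $[p,1/2]$, and we do not determine it.

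## Appendix A: Proofs of Theorem 1 and Corollary 1

Put $v=X\hat\theta-y$ and $u=X(\hat\theta-\theta^*)\in X\mathcal K$. We may assume $u\ne0$. Optimality of $\hat\theta$ on the segment to $\theta^*$ gives $\langle v,Mu\rangle\le0$.

Let $\vartheta$ be the angle between $u$ and $Mu$. It is acute, so $\|u-tMu\|=\|u\|\sin\vartheta$ for some $t>0$. Hence
$$\langle v,u\rangle\le\langle v,u-tMu\rangle\le\|v\|\|u\|\sin\vartheta,$$
and
$$\|X\theta^*-y\|^2=\|v-u\|^2\ge\|v\|^2-2\|v\|\|u\|\sin\vartheta+\|u\|^2\ge\|v\|^2\cos^2\vartheta.$$
This is the first claim. For the second, take $M=\beta I-S_A^\top S_A$ and normalize $u$. Then $\cos^{-2}\vartheta=1+\tan^2\vartheta$, and $\tan\vartheta=\min_t\|Mu-tu\|/(u^\top Mu)\le\xi$.

For the corollary, the case $\kappa=1$ is trivial. Otherwise let $a<b$ be the extreme eigenvalues of $M$, with unit eigenvectors $v_a,v_b$. Since $(M-aI)(bI-M)\succeq0$,
$$2\sqrt{ab}\,\|u\|\|Mu\|\le\|Mu\|^2+ab\|u\|^2\le(a+b)u^\top Mu,$$
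which gives the upper bound. For equality, take $\mathcal C=\mathbb R$, $X=\sqrt b\,v_a+\sqrt a\,v_b$ and $y=\sqrt b\,v_a-\sqrt a\,v_b$. Then $X^\top My=0$, so $\hat\theta=0$, with objective value $a+b$. The optimum of (1) is $4ab/(a+b)$. ∎

## Appendix B: Proof of Theorem 2

Put $\alpha=(1/2-p)/10$, and let $r$ be a sufficiently large integer depending only on $\alpha$. Let $k$ be large and $D=\binom k2$. We write $\|x\|_{\mathbb T}$ for the distance from $x\in\mathbb R$ to $\mathbb Z$.

For uniform $G\in\{\pm1\}^{r\times k}$, the diagonal entries of $G^\top G$ equal $r$. Let $a\in\mathbb Z^D$ list the entries above the diagonal. For $\phi\in\mathbb R^D$, the variable $\langle\phi,a\rangle$ is a sum of $r$ independent copies of
$$Q_\phi(g)=\sum_{s<t}\phi_{st}g_sg_t,\qquad g\text{ uniform in }\{\pm1\}^k.$$
We have $\mathbb EQ_\phi=0$, $\mathbb EQ_\phi^2=\|\phi\|^2$ and, by Bonami's inequality, $\mathbb EQ_\phi^4\le81\|\phi\|^4$. By the Berry–Esseen theorem, the distribution function of $\langle\phi,a\rangle$ is uniformly within $C_0/\sqrt r$ of that of $N(0,r\|\phi\|^2)$, where $C_0$ is absolute.

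*Lemma 1:* Let $\psi\in[-\frac12,\frac12]^D$ satisfy $4\phi-\psi\in\mathbb Z^D$. Then
$$|\mathbb E\exp(2\pi\mathrm iQ_\phi)|\le\exp\left(-\min\{1,\|\psi\|^2\}/1600\right).$$

*Proof:* Regard $\psi$ as a symmetric array, and take disjoint $U,U'\subseteq[k]$. Condition on the coordinates outside $U\cup U'$ and apply Cauchy–Schwarz twice. This gives
$$|\mathbb E\exp(2\pi\mathrm iQ_\phi)|^4\le\mathbb E\cos(2\pi Z),\qquad Z=\sum_{s\in U,\,t\in U'}\psi_{st}h_sh_t,$$
where $h=(g-g')/2$ and $g'$ is an independent copy of $g$.

Let $\nu$ be the Euclidean norm of the block $U\times U'$ of $\psi$. Then $\mathbb EZ^2=\nu^2/4$ and $\mathbb EZ^4\le81\nu^4/16$. If $\nu\le1/10$, the inequality $\cos x\le1-x^2/2+x^4/24$ gives $\mathbb E\cos(2\pi Z)\le1-\nu^2$. The same bound holds for any block consisting of one entry, since the expectation is then $1-\frac12\sin^2(\pi\nu)$.

Some bipartition of $[k]$ has $\nu^2\ge\|\psi\|^2/2$. If its norm is at most $1/10$, we use it. Otherwise we pass to a sub-block:

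- If an entry has modulus at least $1/20$, use that entry.
- If not, and a row has norm at least $1/20$, use a part of that row with norm in $[1/20,1/10]$.
- If neither holds, use a set of rows with norm in $[1/20,1/10]$.

In all cases $\nu^2\ge\min\{1,\|\psi\|^2\}/400$. ∎

Let $N=\lceil C_1D\log D\rceil$, with $C_1=C_1(\alpha,r)$ large. Draw $G_1,\dots,G_N$ independently, with associated vectors $a_1,\dots,a_N$. With positive probability the following all hold, and we fix such a draw.

- **(P1)** For all $\phi$ and $t$, the empirical frequencies of the events $\{\langle\phi,a\rangle\ge t\}$ and $\{\|\langle\phi,a\rangle\|_{\mathbb T}\le t\}$ are within $\alpha/4$ of their probabilities.
- **(P2)** For all $\phi$, $\sum_i\langle\phi,a_i\rangle^2\le2rN\|\phi\|^2$.
- **(P3)** $\|\sum_ia_i\|^2\le4rDN$.

For (P1), recall that the expected uniform deviation over a class of VC dimension $v$ is $O(\sqrt{v/N})$ [20, Section 8.3]. Half-spaces have VC dimension $D+1$. For the second class we may assume $\phi\in[0,1]^D$ and $0\le t\le1/2$. Membership of a given $a$ is then decided by the signs of the $O(rD)$ affine functions $\langle\phi,a\rangle-j\pm t$ of $(\phi,t)$, with integer $|j|\le rD+1$. On $v$ points there are thus at most $(CvrD)^{D+1}$ patterns, so the VC dimension is $O(D\log(rD))$. Hence (P1) fails with probability at most $1/4$.

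Since $\mathbb Eaa^\top=rI$ and $\|a\|^2\le r^2D$, the matrix Chernoff bound [21] shows that (P2) fails with probability at most $D\exp(-N/(3rD))\le1/4$. By Markov's inequality, (P3) fails with probability at most $1/4$.

Call $T\subseteq[N]$ *large* if $|T|\ge(1/2+\alpha)N$, and define
$$H_T=\Big\{x\in\mathbb R^T:\sum_{i\in T}x_ia_i=0\Big\}.$$
For $x\in H_T$, we have $\sum_ix_iG_i^\top G_i=r(\sum_ix_i)I$.

*Lemma 2:* If $T$ is large, then $H_T$ meets $[1,K]^T$, where $K=12/\alpha^2$. Moreover, $H_{[N]}$ meets $[1-\alpha,1]^N$.

*Proof:* Let $\|\phi\|=1$ and $f_i=\langle\phi,a_i\rangle$. By Berry–Esseen and (P1), at least $(1/2-\alpha/2)N$ indices have $f_i\ge\alpha\sqrt r/4$. At least $\alpha N/2$ of them lie in $T$. Together with (P2), this gives
$$\sum_{i\in T}(f_i)_+\ge\frac{\alpha^2}8\sqrt r\,N,\qquad \sum_{i=1}^N|f_i|\le\sqrt{2r}\,N.\tag{3}$$
The support function of the compact convex set $\{\sum_{i\in T}x_ia_i:x\in[1,K]^T\}$ at $\phi$ is $K\sum_T(f_i)_+-\sum_T(f_i)_-$, which is nonnegative by (3). So this set contains 0.

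For the second claim, the support function is $\sum_if_i+\alpha\sum_i(f_i)_-$. By (P3) and (3) applied to $-\phi$, it is at least $-2\sqrt{rDN}+\alpha^3\sqrt rN/8\ge0$. ∎

*Lemma 3:* There is $\rho=\lceil C(\alpha)\log N\rceil$ such that, for every large $T$, each point of $H_T$ is within $\ell_\infty$-distance $\rho$ of the lattice $\Lambda=H_T\cap\mathbb Z^T$.

*Proof:* Since $H_T$ is rational, $\Lambda$ spans $H_T$, and the dual lattice $\Lambda^*\subseteq H_T$ is the orthogonal projection of $\mathbb Z^T$. We first show that
$$\|v\|_\infty\ge c_1\quad\text{for all }v\in\Lambda^*\setminus\{0\},\tag{4}$$
for some $c_1=c_1(\alpha)>0$.

Write $v_i=z_i-\langle\phi,a_i\rangle$ with $z\in\mathbb Z^T$. We may assume that $\|v\|_\infty<1/8$ and $\cos(2\pi\|v\|_\infty)\ge1-\alpha/2$. By (P1), the event $\|\langle\phi,a\rangle\|_{\mathbb T}\le\|v\|_\infty$ has probability at least $1/2+3\alpha/4$. Therefore
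$$|\mathbb E\exp(2\pi\mathrm iQ_\phi)|^r\ge\mathbb E\cos(2\pi\langle\phi,a\rangle)\ge\alpha.$$
Take $\psi$ as in Lemma 1, and put $\sigma^2=r\|\psi\|^2$ and $\sigma_0^2=1600\log(1/\alpha)$. For $r>\sigma_0^2$, that lemma gives $\sigma\le\sigma_0$.

Now $4v_i=z_i'-\langle\psi,a_i\rangle$ for integers $z'_i$. Since $|4v_i|<1/2$, the integer $z_i'$ is the one nearest to $\langle\psi,a_i\rangle$. It follows that $|z_i'|\le4\langle\psi,a_i\rangle^2$. It also follows that $\sigma>0$, because $v\ne0$.

Let $t=1/(32(8\sigma_0+3))$. The set $\{x:\|x\|_{\mathbb T}\le t\sigma\}$ is covered by $\{|x|\ge4\sigma\}$ and at most $8\sigma_0+3$ intervals of length $2t\sigma$. By Chebyshev and Berry–Esseen, $\langle\psi,a\rangle$ lies in this set with probability at most
$$\tfrac1{16}+(8\sigma_0+3)\left(t+2C_0/\sqrt r\right)\le\tfrac18,$$
for $r$ large. By (P1), at least $N/4$ indices $i\in T$ therefore have $|4v_i|>t\sigma$. Using $v\in H_T$ for the equality below, and then (P2),
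$$\frac{t^2\sigma^2N}4\le\|4v\|^2=\langle4v,z'\rangle\le16\|v\|_\infty\sum_i\langle\psi,a_i\rangle^2\le32\|v\|_\infty\sigma^2N.$$
So $\|v\|_\infty\ge t^2/128$, which proves (4).

The remaining step follows [12], [13]. For a discrete set $E$, put $\varrho_s(E)=\sum_{u\in E}\exp(-\pi\|u\|^2/s^2)$. For any lattice $L$ spanning $H_T$ and any $x\in H_T$, Poisson summation gives
$$\varrho_s(L+x)=\frac{s^{\dim H_T}}{\det L}\sum_{v\in L^*}\exp(-\pi s^2\|v\|^2)\cos(2\pi\langle v,x\rangle)\le\varrho_s(L).\tag{5}$$
For $b\in H_T$ with $\|b\|\le1$, completing the square and using (5) gives
$$\sum_{u\in L+x}\exp\left(-\pi\|u\|^2/s^2+2\pi\tau\langle u,b\rangle/s\right)\le\exp(\pi\tau^2)\varrho_s(L).$$
Choose $\tau>0$ with $2N\exp(-\pi\tau^2)=1/4$, and let $b$ range over the projections of the signed coordinate vectors. Markov's inequality yields
$$\varrho_s(\{u\in L+x:\|u\|_\infty\ge\tau s\})\le\tfrac14\varrho_s(L).\tag{6}$$

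Set $s=\tau/c_1$. By (4), and (6) applied to $\Lambda^*$ with parameter $1/s$, we have $\varrho_{1/s}(\Lambda^*\setminus\{0\})\le1/3$. The identity in (5) then gives $\varrho_s(\Lambda+x)\ge\frac12\varrho_s(\Lambda)$. Comparing with (6), the coset $\Lambda+x$ has a point of $\ell_\infty$-norm less than $\tau^2/c_1=O(\log N)$. ∎

*The base code.* Let $R=\lceil(K+1)(\rho+1)/\alpha\rceil$. Take $x\in H_{[N]}\cap[1-\alpha,1]^N$ and round $(R-\rho)x$ by Lemma 3. This gives integers $R_i\in[(1-2\alpha)R,R]$ with $\sum_iR_ia_i=0$. Assign the matrix $G_i/\sqrt k$ to $R_i$ nodes. The rows of these $m_1=\sum_iR_i$ nodes form a unit-norm tight frame for $\mathbb R^k$.

Suppose that at most $(1/2-3\alpha)RN$ nodes fail. Let $T$ be the set of indices with at least $\alpha R$ surviving copies. Each index outside $T$ accounts for at least $(1-3\alpha)R$ failures, so $T$ is large.

Take $x\in H_T\cap[1,K]^T$ and round $(\rho+1)x$ by Lemma 3. We obtain an integer vector $x'\in H_T$ with $1\le x_i'\le\alpha R$. Keep exactly $x_i'$ surviving copies of each $i\in T$, and discard all other nodes. The rows kept form a tight frame.

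For part 2, let $u\in\mathbb R^k$ be a unit vector. Then $\|G_iu\|^2=r+\langle\phi,a_i\rangle$, where $\phi_{st}=2u_su_t$ and $\|\phi\|^2\le2$. By (3), the second terms contribute at most $2\sqrt rRN\le\alpha rm_1$ in absolute value over any set of nodes. At least $(1/2+2\alpha)m_1$ nodes survive. The spectrum of the surviving Gram matrix therefore lies in
$$\frac{rm_1}k\left[\tfrac12+\alpha,\ 1+\alpha\right].\tag{7}$$

*Choice of parameters.* As $k\to\infty$, $RN$ is asymptotic to a constant times $k^2\log^2k$. For large $e$, take the least $k$ with $(1/2-3\alpha)RN\ge e$. Since $1/2-3\alpha>p$, we have $m_1\le RN\le e/p\le m$, and $k\ge c\sqrt e/\log e$.

Form $J=\lfloor m/m_1\rfloor$ groups of $m_1$ nodes and leave the remaining nodes idle. Put $n_0=Jk\le m$. For $n=hn_0$, each group encodes its own $kh$ data rows with the base code tensored with $I_h$. Then $\ell=rh$, and
$$\beta\le2rm_1/k=O(\sqrt e\log e).$$

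Given $A$, declare a position of the base code failed if it fails in any group. At most $e$ positions fail. Making the same selection in every group gives the same frame constant in every group, which proves part 1. Without any selection, (7) holds in each group, so the condition number is at most 2. Corollary 1 then proves part 2.

For the remaining bounded values of $e$, use the same grouping with $2e$-fold repetition as the base code, so that $k=r=1$ and $m_1=2e$. Both parts hold, with $\beta\le4e$. ∎

## Appendix C: Proof of Theorem 3

The main ingredient is a space of vectors whose squares cannot concentrate on a proper fraction of the coordinates.

*Lemma 4:* Let $0<\alpha<1/2$. For all large $N$, there is a complex subspace $V\subseteq\mathbb C^N$ of dimension $h\ge cN/\log N$ such that
$$\sum_{z=1}^N|F(z)|\le C\log N\sum_{z\in T}|F(z)|$$
for every $F$ in the span of $\{f^2:f\in V\}$ and every $T\subseteq[N]$ with $|T|\ge2\alpha N$. Squares are taken coordinatewise, and $c,C$ depend only on $\alpha$.

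*Proof:* Fix a closed hyperbolic surface $\Sigma_0$ of genus 2 whose first nonzero Laplace eigenvalue exceeds $1/4$, such as the Bolza surface [22]. By [18, Theorem 1.1], there are $b,C'>0$ such that a uniformly random degree-$q$ cover has no new eigenvalue below $1/4-C'q^{-b}$, with probability tending to 1. For every large $q$, there is thus a connected cover $\Sigma$ with
$$\lambda_1(\Sigma)\ge\tfrac14-C'q^{-b}.$$
It has genus $q+1$ and area $4\pi q$. Below, $\mathbb E$ and $\mathbb P$ refer to its normalized area measure.

Put $h=\lceil q/\log q\rceil$ and $\delta=h/q$. Let $L$ be a holomorphic line bundle of degree $q+h$ on $\Sigma$, with a Hermitian metric of constant curvature. By Riemann–Roch, it has an $h$-dimensional space $V$ of holomorphic sections. Every nonzero holomorphic section $F$ of $L^2$ satisfies, away from its zeros,
$$\Delta\log|F|=-\frac{2\pi\deg L^2}{4\pi q}=-(1+\delta).$$

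*Moment bounds.* For $s>0$, it follows that
$$\Delta|F|^s=4\big|\nabla|F|^{s/2}\big|^2-s(1+\delta)|F|^s.$$
Integrate outside discs of radius $\epsilon$ around the zeros. The boundary terms are $O(\epsilon^s)$. Hence $|F|^{s/2}$ lies in the Sobolev space $H^1$, and $4\mathbb E|\nabla|F|^{s/2}|^2=s(1+\delta)\mathbb E|F|^s$.

For large $q$ we have $\delta\le1/8$ and $(1+\delta)/(4\lambda_1)\le1+2\delta$. The Poincaré inequality now gives
$$\operatorname{Var}|F|^{s/2}\le s(1+2\delta)\,\mathbb E|F|^s.\tag{8}$$

Fix a power of two $s_0\le\alpha/56$, and normalize $F$ so that $\mathbb E|F|^{s_0/2}=1$. For $s\le1/2$, (8) gives $\mathbb E|F|^s\le\frac83(\mathbb E|F|^{s/2})^2$. Iterate this from $s_0$ to $1/2$. Then apply (8) and Jensen's inequality at $s_1=1-3\delta$, where $s_1(1+2\delta)\le1-\delta$. We obtain
$$\mathbb E|F|^{1/2}\le C,\qquad \mathbb E|F|^{s_1}\le C/\delta.\tag{9}$$
Also $\operatorname{Var}|F|^{s_0/2}\le10s_0/3$. With $c_0=2^{-2/s_0}$, Chebyshev's inequality gives
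$$\mathbb P(|F|<c_0)\le14s_0\le\alpha/4.\tag{10}$$

*Sampling.* Fix $r_0\le1$ below the injectivity radius of $\Sigma_0$, and hence of $\Sigma$. Let $\Gamma(x)$ be the supremum plus the Lipschitz constant of $|F|$ on the disc of radius $r_0/4$ about $x$.

In a Poincaré disc coordinate $\zeta$ centered at $x$, we have $|F|=|\varphi(\zeta)|(1-|\zeta|^2)^{1+\delta}$ with $\varphi$ holomorphic. Subharmonicity of $|\varphi|^s$ and Cauchy's estimate give $\Gamma(x)^s\le C\int_{D(x,r_0)}|F|^s$, uniformly for $1/2\le s\le1$. By Fubini's theorem, (9) therefore holds with $\Gamma$ in place of $|F|$. In particular, we can fix $\epsilon=\epsilon(\alpha)<r_0/4$ such that
$$\mathbb P(\epsilon\Gamma>c_0/2)\le\alpha/4.\tag{11}$$

Partition $\Sigma_0$ into finitely many sets of diameter at most $\epsilon$ and normalized area at least $1/J$, where $J=J(\alpha)$. Take $q=\lfloor N/J\rfloor$. These sets lift to a partition of $\Sigma$ into sets of diameter at most $\epsilon$, each of some measure $\mu\ge1/N$. Cut each into $\lfloor2N\mu\rfloor\ge N\mu$ parts of equal measure, and keep $N$ parts in all. These are disjoint cells of measure at least $1/(2N)$.

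Choose a point $z$ in each cell, and a unit vector in the fiber of $L$ at $z$. This makes the values of sections of $L$ and $L^2$ into complex numbers. None of these choices depends on $F$.

If $|F(z)|<c_0/2$, then the whole cell of $z$ lies in the union of the events in (10) and (11). There are thus at most $\alpha N$ such points, and
$$\sum_{z\in T}|F(z)|\ge\alpha c_0N/2.$$
Taking $F=f^2$ shows that sampling is injective on $V$. On the other hand, $|F(z)|\le\Gamma$ throughout the cell of $z$, so
$$\sum_z|F(z)|\le\Big(\sum_z|F(z)|^{s_1}\Big)^{1/s_1}\le(CN/\delta)^{1/s_1}\le CN\log N,$$
because $1/s_1=1+O(1/\log N)$. The last two displays prove the lemma. ∎

Apply Lemma 4 with $\alpha=(1-p)/4$ and $N=\lfloor m/R\rfloor$, where $R=R(p)$ is a large integer. We next express the Euclidean norm through the squares $f(z)^2$.

View $V$ as a real space of dimension $2h$, with $\|f\|^2=\sum_z|f(z)|^2$. Let $E_z$ and $Q_z$ be the symmetric operators of the forms $|f(z)|^2$ and $\operatorname{Re}(f(z)^2)$. Each $E_z$ is a multiple $\nu_z\ge0$ of a rank-two projection, and
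$$\sum_zE_z=I,\qquad\sum_z\nu_z=h,\qquad Q_z^2=\nu_zE_z.$$

Put $\tau=h/N$ and $H=\sum_z\omega_zQ_z$, where $\omega_z=\pm\min\{1,\sqrt{\tau/\nu_z}\}$ with independent uniform signs. Then
$$\Omega:=\mathbb EH^2=\sum_z\min\{\nu_z,\tau\}E_z\preceq\tau I.$$
Since $\nu\min\{\nu,\tau\}\ge\tau\nu-\tau^2/4$, we have $\operatorname{tr}\Omega\ge3\tau h/2$. Expanding $H^4$ and using $\operatorname{tr}(PQPQ)\le\operatorname{tr}(P^2Q^2)$ for symmetric $P,Q$ gives
$$\mathbb E\operatorname{tr}H^4\le3\operatorname{tr}\Omega^2\le3\tau\operatorname{tr}\Omega.$$

By the Paley–Zygmund inequality, a uniformly chosen eigenvalue of $H$ has modulus at least $\lambda:=\sqrt\tau/2$ with probability at least $1/9$. Fix signs for which at least this fraction of the eigenvalues do.

The isometry $f\mapsto\mathrm if$ negates the form of $H$, so the spectrum is symmetric. There are therefore $k\ge h/9$ mutually orthogonal invariant planes, each having one eigenvalue at least $\lambda$ and one at most $-\lambda$. In the $j$th plane choose a unit vector $f_j$ with $\langle Hf_j,f_j\rangle=\lambda$. For $x\in\mathbb R^k$ and $f_x=\sum_jx_jf_j$, we get
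$$\sum_z|f_x(z)|^2=\|x\|^2,\qquad\operatorname{Re}\sum_z\omega_zf_x(z)^2=\lambda\|x\|^2.\tag{12}$$

For $z\in[N]$ and $0\le j<R$, give node $(z,j)$ the row
$$x\mapsto\sqrt{2/R}\,\operatorname{Re}\big(\exp(\pi\mathrm ij/R)f_x(z)\big),$$
and leave the other nodes idle. The square of this linear form is
$$\tfrac1R\Big(|f_x(z)|^2+\operatorname{Re}\big(\exp(2\pi\mathrm ij/R)f_x(z)^2\big)\Big).\tag{13}$$
By (12), these squares sum to $\|x\|^2$, so the frame is tight. Three distinct points of a circle are affinely independent. Hence, for fixed $z$, any three of the quantities (13) determine the real and imaginary parts of $f_x(z)^2$ linearly, with coefficients bounded in terms of $R$.

Given $|A|\le pm$, let $T$ be the set of points $z$ with at least three surviving nodes. For $R$ and $m$ large, $|T|\ge N-pm/(R-2)\ge2\alpha N$. By Lemma 4 and the Hahn–Banach theorem, there are $\omega'_z\in\mathbb C$ with $|\omega_z'|\le C\log N$ such that
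$$\sum_z\omega_zf(z)^2=\sum_{z\in T}\omega'_zf(z)^2\quad\text{for all }f\in V.$$
By (12), $\|x\|^2$ is then a real linear combination of the surviving squares (13), with coefficients $O(\lambda^{-1}\log N)=O(\log^{3/2}m)$.

Finally, $k\ge cm/\log m$, so $k\ell\ge n$ when $\beta\ge C\log m$. Tensor the frame with $I_\ell$, keep $n$ columns, and multiply by $\sqrt\beta$. The resulting matrix satisfies $S^\top S=M_w=\beta I$. ∎

## Appendix D: Proof of Theorem 4

Disregard idle nodes, and let $P_i$ be $S_i^\top S_i$ rescaled to have trace $n$. Every nonzero $M_w$ with $w\ge0$ vanishing on $A$ is a positive multiple of a convex combination $M$ of $\{P_j\}_{j\notin A}$. If $M_w$ is singular, then $\gamma(M_w)=\infty$, as one sees by taking $X$ in its kernel. So we may assume $M\succ0$.

*Part 1.* Put $k_{ij}=\operatorname{tr}(P_iP_j)/n\ge0$. Since $P_j$ has rank at most $\ell$, we have $k_{jj}\ge n/\ell=m/\beta$.

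Let $q=1/(1-a)\in(1,2)$. Let $\zeta,\zeta',\zeta_1,\zeta_2,\dots$ be independent copies of a mean-zero $q$-stable variable that is totally skewed to the right. We use the following facts [23]:

- The law is continuous and has a finite first moment.
- $\mathbb P(\zeta\ge0)=1-1/q=a$.
- For $b_i\ge0$, the sum $\sum_ib_i\zeta_i$ has the law of $\|b\|_q\zeta$.

Define $Z_j=\sum_i(k_{ij}-1)\zeta_i$. Splitting the coefficients by sign shows that $Z_j$ has the law of $U_j\zeta-U_j'\zeta'$, where
$$U_j\ge\frac m\beta-1\ge\frac m{2\beta},\qquad U_j'\le m^{1/q}=m^{1-a}.$$
The second bound holds because every negative coefficient has modulus at most 1. Thus $\beta\le cm^a$ implies $U_j'\le2cU_j$.

Choose $t>0$ with $\mathbb P(\zeta\ge-t-t|\zeta'|)\le(a+p)/2$, and require $c\le t/2$. The random set
$$A=\{j:Z_j\ge-tU_j\}$$
then has $\mathbb E|A|\le(a+p)m/2$. By Markov's inequality, for a suitable $C=C(a,p)$ there is an outcome with both $|A|\le pm$ and $\sum_i|\zeta_i|\le Cm$. Fix this outcome.

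Let $M=\sum_{j\notin A}\pi_jP_j$ be a convex combination. Every $j\notin A$ has $Z_j<-tm/(2\beta)$, so
$$\frac{tm}{2\beta}\le\Big|\sum_{j\notin A}\pi_jZ_j\Big|=\frac1n\Big|\sum_i\zeta_i\operatorname{tr}\big(P_i(M-I)\big)\Big|\le Cm\|M-I\|.$$
The eigenvalues of $M$ have mean 1, so its condition number satisfies $\kappa\ge1+\|M-I\|\ge1+t/(2C\beta)$. By Corollary 1,
$$\gamma(M)=1+\frac{(\kappa-1)^2}{4\kappa}\ge1+\frac c{\beta^2},$$
after decreasing $c$ if necessary.

*Part 2.* If $\beta<m$, then $\ell<n$, so no $P_i$ equals $I$. A generic traceless symmetric matrix $Y$ therefore has $\operatorname{tr}(YP_i)\ne0$ for every $i$. Let $A$ be the smaller of the two sign classes of these numbers. Every convex combination $M$ of the remaining $P_i$ has $\operatorname{tr}(YM)\ne0$, so it is not a multiple of $I$. Corollary 1 gives $\gamma(M)>1$. ∎
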